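\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{paralist}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\td}{\mathrm{td}}

\title{The Exact Threshold for Approximate Nash Equilibria\\ in Temporal Voronoi Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  In a temporal Voronoi game, each of $k$ players occupies a vertex of a temporal graph and wins the vertices that she reaches strictly first or, in the reverse game, the vertices that reach her strictly first. Tied vertices are won by nobody. Pure Nash equilibria often do not exist, and we determine how far from stable the two games can be when the number of players is unrestricted.
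  If all finite temporal distances are at most~$\Delta$, then a $\Delta$-approximate pure Nash equilibrium exists and can be computed in polynomial time. The factor~$\Delta$ is optimal for every~$\Delta$ in both games, and for every fixed factor $1\le\alpha<\Delta$, deciding existence is NP-complete.
  In particular, no constant factor suffices. With $k$ players, a factor of $\Omega(\log k)$ can be necessary on temporal graphs, and a factor of $\Omega(\log k/\log\log k)$ already on static graphs.
  On monotonically shrinking split graphs, the two games are as far apart as possible: the classic game always has an exact equilibrium, whereas the reverse game needs the full factor~$\Delta$.
\end{abstract}

\section{Introduction}

Voronoi games model competition for influence in a network. Every player occupies a vertex and collects the vertices that are closer to her than to all competitors~\cite{DT07}.
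Boehmer et al.~\cite{BFHLNR21} moved the game to temporal graphs, whose edges change over time, and let a player win the vertices that she reaches first. Pawlowski and Froese~\cite{PF24} introduced the \emph{reverse} game, in which she wins the vertices that reach her first.
Both papers ask which classes of temporal graphs guarantee a pure Nash equilibrium for two players. For most classes, the answer is negative.

These counterexamples do not tell us how unstable the games really are, since the improving moves in them gain only a few vertices. Pawlowski and Froese~\cite{PF24} ask what happens with more than two players and with weaker notions of equilibrium, such as those where changing one's position has a cost. They also observe that, on monotonically shrinking graphs, their positive results for the reverse game concern classes where the first time step settles the outcome.
We show that this observation is the first case of an exact law. Call a profile an \emph{$\alpha$-equilibrium} if no player can multiply her payoff by more than~$\alpha$. Then the best factor~$\alpha$ that can be guaranteed for all numbers of players equals the number of time steps that matter.

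\paragraph*{Related Work.}
On static graphs, D\"urr and Thang~\cite{DT07} proved that deciding the existence of an exact equilibrium is NP-hard (in their model, tied vertices are shared). Exact equilibria have also been studied on cycles~\cite{MMPS08} and on grids and trees~\cite{SSXZ20}. We are not aware of an earlier superconstant lower bound for approximate equilibria of Voronoi games on static or temporal graphs.
A related problem is that of finding stable menus of public goods, due to Fish, Gonczarowski, and Hart~\cite{FGH24}. It has strict preferences and free entry, and they prove a lower bound of~$23/11$ on the corresponding ratio.

Our upper bound uses the standard method of approximate potential functions (see, e.g.,~\cite{CR09}). It extends the potential argument that Pawlowski and Froese~\cite{PF24} give for two players on split graphs.
Our lower bound uses digraphs that Anbalagan et al.~\cite{AHLNVW15} built from a theorem of Haight~\cite{Haight73}, for the different purpose of bounding the supports of well-supported equilibria in bimatrix games.
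For weighted congestion games, Christodoulou et al.~\cite{CGGPW23} proved superconstant lower bounds and turned them into hardness results. We follow the same plan in Section~\ref{sec:np}.

\paragraph*{Our Contributions.}
A temporal graph has \emph{horizon} at most~$\Delta$ if all its temporal distances above~$\Delta$ are equal. For example, this holds if all finite temporal distances are at most~$\Delta$. We prove the following for both games, with ties left unassigned as in~\cite{BFHLNR21,PF24} (see Table~\ref{tab:results}).
\begin{compactitem}
  \item With horizon at most~$\Delta$, a $\Delta$-equilibrium exists for every number of players and can be found in polynomial time.
  \item For every $\Delta\ge 2$ and $1\le\alpha<\Delta$, an $\alpha$-equilibrium need not exist once the number of players is large enough in terms of $\Delta$ and~$\alpha$. With the number of players as part of the input, deciding existence is NP-complete. Both statements hold for monotonically shrinking graphs without edges after step~$\Delta$.
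  \item For $k$ players and unrestricted horizon, the factor must be $\Omega(\log k)$. Even on static graphs, it must be $\Omega(\log k/\log\log k)$.
  \item On monotonically shrinking split graphs, the classic game has an exact equilibrium for every number of players, while the reverse game attains the worst case~$\Delta$.
\end{compactitem}
In terms of~$k$ alone, we prove only lower bounds and do not claim that they are tight.

\begin{table}[t]
  \centering
  \footnotesize
  \def\arraystretch{1.3}
  \caption{The best factor $\alpha$ for which an $\alpha$-equilibrium is guaranteed. All upper bounds in the middle column other than the entry~$1$ come from Theorem~\ref{thm:upper}.\vspace{7pt}}
  \begin{tabular}{lll}
    \toprule
    & \textbf{Horizon $\le\Delta$, any $k$} & \textbf{$k$ players, any horizon}\\
    \midrule
    \textbf{Reverse Temporal Voronoi}\\
    All temporal graphs & $\Delta$ (Theorem~\ref{thm:r-split}) & $\Omega(\log k)$ (Theorem~\ref{thm:r-log})\\
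    Temporally connected cliques & $\Delta$ (Corollary~\ref{cor:connected}) & $\Omega(\log k)$ (Corollary~\ref{cor:connected})\\
    Static graphs, mon.\ growing cliques & $\Theta(\Delta)$ (Theorem~\ref{thm:static}) & $\Omega(\log k/\log\log k)$ (Theorem~\ref{thm:static})\\
    Mon.\ shrinking split graphs & $\Delta$ (Theorem~\ref{thm:r-split}) & $\Omega(\log k/\log\log k)$ (Theorem~\ref{thm:r-split})\\
    \midrule
    \textbf{Temporal Voronoi}\\
    All temporal graphs, mon.\ shrinking graphs & $\Delta$ (Theorem~\ref{thm:v-shrink}) & $\Omega(\log k)$ (Theorem~\ref{thm:v-shrink})\\
    Temporally connected cliques & $\Delta$ (Corollary~\ref{cor:connected}) & $\Omega(\log k)$ (Corollary~\ref{cor:connected})\\
    Static graphs, mon.\ growing cliques & $\Theta(\Delta)$ (Theorem~\ref{thm:static}) & $\Omega(\log k/\log\log k)$ (Theorem~\ref{thm:static})\\
    Mon.\ shrinking split graphs & $1$ (Theorem~\ref{thm:v-split}) & $1$ (Theorem~\ref{thm:v-split})\\
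    \bottomrule
  \end{tabular}
  \label{tab:results}
\end{table}

\paragraph*{Organization of the Paper.}
After the definitions in Section~\ref{sec:prel}, we prove the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:rank} contains the construction behind all lower bounds. We apply it to the reverse game in Section~\ref{sec:rVor} and to the classic game in Section~\ref{sec:Vor}. Section~\ref{sec:np} treats the computational complexity, and Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prel}

We write $[a,b]\coloneqq\{a,\dots,b\}$ and $[a]\coloneqq[1,a]$.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg=(V,(E_t)_{t\ge1})$ has $n$ vertices and one \emph{layer} $(V,E_t)$ for every time step~$t$. The layers stay the same from some step~$\tau$ on, and algorithms receive the list $E_1,\dots,E_\tau$.
A \emph{temporal walk} traverses its edges at strictly increasing steps at which they are present. The \emph{temporal distance} $\td(u,v)$ is the earliest step at which a temporal walk from~$u$ arrives at~$v$. It is~$0$ if $u=v$ and~$\infty$ if there is no such walk.

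The graph $\Gg$ is \emph{temporally connected} if all temporal distances are finite. It is \emph{monotonically growing} if $E_t\subseteq E_{t+1}$ for all~$t$, \emph{monotonically shrinking} if $E_t\supseteq E_{t+1}$ for all~$t$, and \emph{static} if it is both. In a static graph, $\td$ is the usual distance. We call $\Gg$ a clique or a split graph if the union of its layers is one. (A \emph{split graph} has a partition into a clique and an independent set.)

The \emph{horizon} of~$\Gg$ is the least integer $\Delta\ge1$ such that $\td$ takes at most one value, possibly~$\infty$, that is larger than~$\Delta$. Thus, the horizon is at most~$\Delta$ if there are no edges after step~$\Delta$, and also if all temporal distances are at most $\Delta+1$. It never exceeds $\tau+n$.

\paragraph*{(Reverse) Temporal Voronoi Games.}
In both $\Vor(\Gg,k)$ and $\rVor(\Gg,k)$, every player $i\in[k]$ chooses a \emph{position} $p_i\in V$. To treat the two games together, let
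\[
  d(v,p)\coloneqq\td(p,v)\ \text{ in }\Vor\qquad\text{and}\qquad d(v,p)\coloneqq\td(v,p)\ \text{ in }\rVor.
\]
Player~$i$ \emph{wins} a vertex~$v$ if $d(v,p_i)$ is finite and $d(v,p_i)<d(v,p_j)$ for all $j\ne i$. (Finiteness is automatic for $k\ge2$.) Her \emph{payoff} is the number of vertices she wins. Note that $d(v,p)=1$ if and only if $\{v,p\}\in E_1$.

For $\alpha\ge1$, a profile $(p_1,\dots,p_k)$ is an \emph{$\alpha$-equilibrium} if no player can obtain more than $\alpha$ times her payoff by changing her position. Equivalently, it is stable when moving costs a $(1-1/\alpha)$-fraction of the new payoff. The $1$-equilibria are the pure Nash equilibria.
For $k=1$ a Nash equilibrium trivially exists, and for $k\ge n$ every profile that occupies all vertices is one.

\section{Guaranteed Existence}\label{sec:upper}

We start with the positive result.

\begin{theorem}\label{thm:upper}
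  If $\Gg$ has horizon~$\Delta$, then for every~$k$ both $\Vor(\Gg,k)$ and $\rVor(\Gg,k)$ have a $\Delta$-equilibrium, and one can be computed in polynomial time.
\end{theorem}

\begin{proof}
  Let $2\le k<n$. Define $g(v,v)\coloneqq\Delta$ and $g(v,p)\coloneqq\max\{\Delta+1-d(v,p),0\}$ for $v\ne p$. For nonempty $S\subseteq V$, let $\Phi(S)\coloneqq\sum_{v\in V}\max_{p\in S}g(v,p)$.

  Fix a set~$T$ of $k-1$ positions. For $q\notin T$, let $u(q)$ be the payoff of~$q$ against~$T$ and let $\mu(q)\coloneqq\Phi(T\cup\{q\})-\Phi(T)$. Let $a(q)\coloneqq1$ if $q$ has a neighbor in~$T$ in the first layer, and $a(q)\coloneqq0$ otherwise.
  Every vertex that contributes to~$\mu(q)$ is won by~$q$. Conversely, if $q$ wins $v\ne q$, then $1\le d(v,q)\le\Delta$ by the definition of the horizon, so $v$ contributes. The vertex~$q$ itself is won, and it contributes if and only if $a(q)=0$. Since each contribution lies in~$[\Delta]$, we have
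  \[
    u(q)-a(q)\le\mu(q)\le\Delta\,(u(q)-a(q)).
  \]

  Start with $k$ distinct positions. As long as some player can multiply her payoff by more than~$\Delta$, let her move, say from~$p$ to~$q$, and let $T$ be the set of the other positions. Then $q\notin T$ and $u(q)\ge\Delta u(p)+1$, and hence
  \[
    \mu(q)\ge\Delta u(p)+1-a(q)\ge\mu(p)+\Delta a(p)+1-a(q).
  \]
  So $\Phi$ does not decrease. If it stays the same, then $a(p)=0$ and $a(q)=1$, and the number of first-layer edges between the positions grows. The process therefore stops after at most $(\Delta n+1)k^2$ moves.
\end{proof}

\noindent
In particular, horizon~$1$ guarantees an exact Nash equilibrium for every number of players.

\section{A Ranking Game without Approximate Equilibria}\label{sec:rank}

All our lower bounds come from one auxiliary game. Its idea is as follows. There are $N$ sites, and site~$h$ has room for $r_h$ players. There is one player too many, so somebody earns only about one unit. A full site leaves one unit of clients poorly served, and which unit this is depends on the choices of the players at that site. Players at other sites may serve these units, but only in an acyclic pattern, so that the $s$-th unit is served by at most $s$ sites. A newcomer can compete for all units at once and gains about one unit per time step.

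\subsection{Construction}

A vertex~$x$ of a digraph \emph{dominates} a set~$A$ if there is an arc from~$x$ to every element of~$A$. We use the following result of Anbalagan et al.

\begin{theorem}[{\cite[Theorem~4.4]{AHLNVW15}}]\label{thm:digraph}
  For all positive integers $g$ and~$\ell$, there is a finite digraph in which every directed cycle has length at least~$g$ and every set of at most $\ell$ vertices is dominated by some vertex.
\end{theorem}

Fix integers $\Delta\ge2$ and $b\ge2$, and let
\[
  N\coloneqq b^{\Delta}+2,\qquad k\ge2N^3+1,\qquad \lambda\coloneqq1+(\Delta-1)(1-1/b)^3 .
\]
Choose integers $r_1,\dots,r_N\ge2N^2$ with sum $k-1$. Let $D$ be a digraph from Theorem~\ref{thm:digraph} for $g=N+1$ and $\ell=2k$. We call its vertices \emph{labels}, denote their set by~$X$, and let $m\coloneqq|X|$. Since $D$ has no loops, no label dominates a set containing it. In particular, $m>2k$.

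\paragraph*{Options and Clients.}
An \emph{option} is a pair $(i,x)$ of a \emph{site} $i\in[N]$ and a label $x\in X$. A \emph{group} is a pair $(h,A)$ of a site~$h$ and a set $A\subseteq X$ with $|A|=r_h$. Every group consists of $Q\coloneqq N(k+1)b^{\Delta N}$ \emph{clients}.
Let $f_j\coloneqq0$ for $j\le1$ and $f_j\coloneqq b^{j-\Delta-1}$ for $j\in[2,\Delta+1]$, and note that $f_{j-1}\le f_j/b$.
Every client has a vector $z\in[2,\Delta+1]^N$. We choose these vectors such that, for a uniformly random client of any fixed group, the entries~$z_i$ are independent and $\Pr[z_i\le j]=f_j$. This is possible since $b^{\Delta N}$ divides~$Q$.
For a client~$c$ with vector~$z$ in the group $(h,A)$, define
\[
  \rho(c,(i,x))\coloneqq
  \begin{cases}
    1 & \text{if } i=h \text{ and } x\notin A,\\
    z_i & \text{if } i\ne h \text{ and } x \text{ dominates } A,\\
    \Delta+1 & \text{otherwise.}
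  \end{cases}
\]

\paragraph*{Strategies.}
In a graph, a player can also stand near an option instead of on it. To account for this, a \emph{strategy} is a pair $(o,\varphi)$ of an option~$o$ and a function $\varphi\colon[\Delta+1]\to[\Delta+1]$ of one of two kinds. The strategy is \emph{prompt} if $\varphi$ is the identity, and \emph{delayed} if $\varphi(j)\ge\min\{j+1,\Delta+1\}$ for all~$j$. A delayed strategy is \emph{idle} if $\varphi$ is constantly $\Delta+1$.

The \emph{rank} of the strategy for a client~$c$ is $\varphi(\rho(c,o))$. A player wins a client if her rank is strictly smaller than the ranks of all other players. Her \emph{score} is the number of clients she wins, divided by~$Q$.

\subsection{Analysis}

Fix arbitrary strategies of $k$ players. Let $\Lambda$ be the largest score that an additional player, the \emph{newcomer}, can achieve with a prompt strategy. Let $L_h$ be the set of labels of the prompt players at site~$h$. A group $(h,A)$ is \emph{open} if $L_h\subseteq A$. For the clients of an open group, all players have rank at least~$2$. For the clients of any other group, some player at site~$h$ has rank~$1$.

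We first show that the newcomer always does well.

\begin{lemma}\label{lem:new}
  There are at most $2N\Lambda$ open groups, and $\Lambda\ge\lambda$.
\end{lemma}

\begin{proof}
  Consider a site~$h$ and let $a\coloneqq|L_h|$. If $a>r_h$, then no group of~$h$ is open. Otherwise, $\binom{m-a}{r_h-a}$ of its groups are open. A newcomer at $(h,x)$ with $x\notin L_h$ wins all clients of the $\binom{m-a-1}{r_h-a}$ open groups $(h,A)$ with $x\notin A$. These form a fraction $(m-r_h)/(m-a)\ge1/2$ of the open groups of~$h$. This proves the first claim.
  Moreover, if $a<r_h$, then $\Lambda\ge\binom{m-a-1}{r_h-a}\ge m-a-1\ge k\ge\lambda$.

  So we may assume that every site~$h$ has $r_h$ prompt players with distinct labels. Let $A_h$ be the set of these labels. Exactly one player remains; let $h_0$ be her site.
  For distinct sites $i,h\ne h_0$, write $i\to h$ if some label in~$A_i$ dominates~$A_h$. This relation is acyclic. Indeed, along a cycle, each dominating label has an arc to the next one, which yields a directed cycle of length at most~$N$ in~$D$. Hence, we can order these sites as $h_1,\dots,h_{N-1}$ such that $h_t\to h_s$ implies $t<s$.

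  Let the newcomer choose the site~$h_{N-1}$ and a label that dominates the set of all labels in use. This label is not in use, so she wins all clients of the open group $(h_{N-1},A_{h_{N-1}})$.
  Now let $s\in[N-2]$ and consider a random client of $(h_s,A_{h_s})$. All players at the sites $h_s,\dots,h_{N-1}$ have rank $\Delta+1$. A player at one of the $s$ sites $i\in\{h_0,\dots,h_{s-1}\}$ has rank at least~$z_i$. The newcomer has rank~$z_{h_{N-1}}$. Thus, she wins with probability at least $\sum_{j=2}^{\Delta}(f_j-f_{j-1})(1-f_j)^s$. Summing over~$s$ gives
  \[
    \Lambda\ge1+\sum_{j=2}^{\Delta}\frac{f_j-f_{j-1}}{f_j}\cdot(1-f_j)\cdot\bigl(1-(1-f_j)^{N-2}\bigr).
  \]
  For $j\in[2,\Delta]$ we have $b^{1-\Delta}\le f_j\le1/b$, and so $(1-f_j)^{N-2}\le e^{-b}\le1/b$. Each of the three factors is therefore at least $1-1/b$.
\end{proof}

Next, we show that one of the $k$ players does badly.

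\begin{lemma}\label{lem:poor}
  Some player has score at most $1+\gamma\Lambda$, where $\gamma\coloneqq1/N$ if all delayed players are idle, and $\gamma\coloneqq1/b$ otherwise. This player can be chosen such that she is delayed or some other player is prompt.
\end{lemma}

\begin{proof}
  Since $k>r_1+\dots+r_N$, some site~$i$ has at least $r_i+1$ players. Call the groups of site~$i$ \emph{home} groups and all other groups \emph{foreign}. If two prompt players at site~$i$ have the same label, then both have score~$0$. So assume that this does not happen.

  \emph{Case 1: All players at site~$i$ are prompt.}
  Such a player wins clients of a home group $(i,A)$ only if $A$ contains the labels of all other players at site~$i$. There are at least $r_i$ of these labels, so at most one home group qualifies. She wins clients of a foreign group only if this group is open. By Lemma~\ref{lem:new}, one of the players at site~$i$ thus has score at most $1+2N\Lambda/(r_i+1)\le1+\Lambda/N\le1+\gamma\Lambda$.

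  \emph{Case 2: Some player at site~$i$ is delayed.}
  An idle player has score~$0$, so we may assume that $\gamma=1/b$. If two players at site~$i$ have the same label, let $p$ be one of the two with the larger value~$\varphi(1)$. Otherwise, let $p$ be a player at site~$i$ with the largest value~$\varphi(1)$. In both cases, $p$ is delayed. Let $x$ be her label.

  If $p$ wins a client of a home group $(i,A)$, then $x\notin A$, and $A$ contains the label of every other player at site~$i$ whose value $\varphi(1)$ is at most that of~$p$. This is impossible in the first case, and it determines~$A$ in the second. So the home groups contribute at most~$1$ to her score.

  On the foreign groups, we compare $p$ with a newcomer at $(i,x)$. Fix a foreign group $(h,A)$. Player~$p$ wins none of its clients if $x$ does not dominate~$A$, or if the label of a prompt player at site~$i$ does. In the remaining case, every player at site~$i$ has rank at least $\min\{z_i+1,\Delta+1\}$, while the newcomer has rank~$z_i$.
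  Let $Y$ be the smallest rank of a player at another site, or $\Delta+1$ if there is no such player. For a random client of the group, $Y$ is independent of~$z_i$. Player~$p$ wins only if $z_i\le Y-2$, and the newcomer wins whenever $z_i\le Y-1$. Since $f_{Y-2}\le f_{Y-1}/b$, player~$p$ wins at most $1/b$ times as many clients of this group as the newcomer. So the foreign groups contribute at most $\Lambda/b$ to her score.
\end{proof}

\subsection{From Rankings to Temporal Graphs}

We consider temporal graphs whose vertices are the options, some \emph{auxiliary} vertices, and a set~$V_c$ of $W$ vertices for every client~$c$. Here, $W$ is the number of options and auxiliary vertices together. Every auxiliary vertex is \emph{owned} by one client, and the vertices of~$V_c$ are owned by~$c$. Options have no owner.

A Voronoi game on such a graph \emph{realizes} the ranking game if we can assign an integer~$\ell_c$ to every client and a strategy to every vertex as follows. Each option gets its prompt strategy, all other vertices get delayed strategies, and for every client~$c$, every $v\in V_c$, and every vertex~$p$ not owned by~$c$:
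\begin{compactenum}[(R1)]
  \item the strategy of~$p$ has rank $\min\{d(v,p)-\ell_c,\Delta+1\}$ for~$c$, and
  \item if this rank is $\Delta+1$, then $d(v,p)\ge d(v,o)$ for every option~$o$.
\end{compactenum}
The realization is \emph{clean} if all these delayed strategies are idle.

\begin{lemma}\label{lem:real}
  Suppose that a Voronoi game realizes the ranking game. Let $\gamma\coloneqq1/N$ if the realization is clean and $\gamma\coloneqq1/b$ otherwise, and let
  \[
    \beta\coloneqq\frac{\lambda-1/N}{1+1/N+\gamma\lambda}.
  \]
  Then there is no $\alpha$-equilibrium with $k$ players for any $\alpha<\beta$. Moreover, against any $k$ or fewer players, an additional player can win at least $\beta$ vertices.
\end{lemma}

\begin{proof}
  Fix $k$ positions, and define $\Lambda$ with respect to their strategies. We measure payoffs in units of $QW$ vertices. Call a vertex \emph{regular} if it lies in~$V_c$ for a client~$c$ who owns none of the $k$ positions. At most $(k+1)W\le QW/N$ vertices are not regular.

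  By~(R1), a smaller rank means a smaller distance for all regular vertices. So an additional player on a suitable option has payoff at least $\Lambda-1/N\ge\lambda-1/N\ge\beta$. Removing competitors can only help her. This proves the second claim, and it shows that each of the $k$ players can obtain $\Lambda-1/N$ by moving.

  We claim that some player has payoff at most $1+1/N+\gamma\Lambda$. First, suppose that some position is an option. Then the player from Lemma~\ref{lem:poor} has a competitor on an option. If she wins a regular vertex of~$V_c$, then her rank for~$c$ is at most~$\Delta$ by~(R2), and so she wins~$c$ by~(R1). Thus, her payoff exceeds her score by at most~$1/N$.
  Second, suppose that no position is an option. Then all groups are open, so the graph has at most $2N\Lambda+1/N$ units of vertices by Lemma~\ref{lem:new}. As $k\ge2N^2$, some player has payoff at most $\Lambda/N+1/N$.

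  Finally, $(\Lambda-1/N)/(1+1/N+\gamma\Lambda)$ is increasing in~$\Lambda$, and hence it is at least~$\beta$.
\end{proof}

\noindent
We use three choices of the parameters. Note that $(\Delta+7)/8\le\lambda\le\Delta$ and $N\ge\Delta+1$.
\begin{compactenum}[(P1)]
  \item For fixed~$\Delta$ and $b\to\infty$, we have $\beta\to\Delta$. So $\beta$ exceeds any given $\alpha<\Delta$ for a suitable~$b$, and then every $k\ge2N^3+1$ is allowed.
  \item For $b=\Delta$, we have $\beta\ge\Delta/24$. For large~$k$, the largest~$\Delta$ with $2(\Delta^\Delta+2)^3+1\le k$ gives $\beta=\Omega(\log k/\log\log k)$.
  \item For $b=2$ and a clean realization, we have $\beta\ge\Delta/16$. For large~$k$, the choice $\Delta=\lfloor(\log_2k-4)/3\rfloor$ is allowed and gives $\beta=\Omega(\log k)$.
\end{compactenum}
Below, we say that a class of temporal graphs \emph{needs factor $\Omega(\psi(k))$} if there is an $\varepsilon>0$ such that, for every large enough~$k$, the $k$-player game on some graph of the class has no $\varepsilon\psi(k)$-equilibrium.

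To \emph{link} a client~$c$ to an option~$o$ \emph{with length~$j$} means to add a path with $j$ edges from~$V_c$ to~$o$ whose $j-1$ inner vertices are new auxiliary vertices owned by~$c$. Its edge at~$V_c$ stands for $W$ edges, one to each vertex of~$V_c$. The number of auxiliary vertices will never depend on~$W$.

\section{Reverse Temporal Voronoi Games ($\rVor$)}\label{sec:rVor}

We now realize the ranking game in three ways.

\subsection{Monotonically Shrinking Graphs}

Theorem~\ref{thm:upper} is optimal even for split graphs.

\begin{theorem}\label{thm:r-split}
  Let $\Delta\ge2$ and $1\le\alpha<\Delta$. For every large enough~$k$, there is a monotonically shrinking split graph~$\mathcal S$ without edges after step~$\Delta$ such that $\rVor(\mathcal S,k)$ has no $\alpha$-equilibrium. Moreover, monotonically shrinking split graphs need factor $\Omega(\log k/\log\log k)$ in~$\rVor$.
\end{theorem}

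\begin{proof}
  Whenever $\rho(c,o)\le\Delta$, link~$c$ to~$o$ with length $\rho(c,o)$. The $t$-th edge of the link, counted from~$V_c$, is present in the steps $1,\dots,t$. In addition, all options and auxiliary vertices form a clique in step~$1$. The union of the sets~$V_c$ is independent, so this is a monotonically shrinking split graph. It has no edges after step~$\Delta$.

  Let $S_o$ consist of the option~$o$ and the auxiliary vertices of its links. After step~$1$, every edge is a link edge inside some~$S_o$. A temporal walk from $v\in V_c$ must start in step~$1$ with the first edge of a link of~$c$, and then it stays in the corresponding set~$S_o$. Hence, $\td(v,o)=\rho(c,o)$ if $\rho(c,o)\le\Delta$, and otherwise $v$ reaches no vertex of~$S_o$. Also, $v$ reaches no vertex of~$V_{c'}$ for $c'\ne c$.

  Let $p\in S_o$ be an auxiliary vertex not owned by~$c$. Every temporal walk from~$v$ to~$p$ passes through~$o$. Define $\varphi_p(j)$ as the earliest arrival time at~$p$ of a temporal walk that leaves~$o$ after step~$j$, or as $\Delta+1$ if there is no such walk. Then $(o,\varphi_p)$ is a delayed strategy, and $\min\{\td(v,p),\Delta+1\}=\varphi_p(\rho(c,o))$.
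  We assign this strategy to~$p$, assign idle strategies to the vertices of the sets~$V_c$, and set $\ell_c\coloneqq0$. Then (R1) holds. So does (R2), since rank $\Delta+1$ means distance~$\infty$. Now apply Lemma~\ref{lem:real} with (P1) and~(P2).
\end{proof}

\subsection{General Temporal Graphs}

Giving every client her own time window yields a better dependence on~$k$.

\begin{theorem}\label{thm:r-log}
  Temporal graphs need factor $\Omega(\log k)$ in $\rVor$.
\end{theorem}

\begin{proof}
  Number the clients $1,2,\dots$ and let $\ell_c\coloneqq(\Delta+2)c$. Link every client~$c$ to every option~$o$ with length~$2$. The edge at~$V_c$ is present only in step~$\ell_c$, and the edge at~$o$ only in step $\ell_c+\rho(c,o)$.

  A temporal walk from $v\in V_c$ starts in step~$\ell_c$, and in the steps $[\ell_c,\ell_c+\Delta+1]$ only links of~$c$ have edges. Hence, $\td(v,o)=\ell_c+\rho(c,o)\le\ell_c+\Delta+1$ for every option~$o$, and $\td(v,p)>\ell_c+\Delta+1$ for every vertex~$p$ owned by another client. This is a clean realization, so Lemma~\ref{lem:real} applies with~(P3).
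\end{proof}

\subsection{Static and Monotonically Growing Graphs}

On static graphs, the two games coincide. A constant factor does not suffice even there.

\begin{theorem}\label{thm:static}
  Let $\Delta\ge2$ and $1\le\alpha<\Delta$. For every large enough~$k$, there is a connected static graph~$\Gg$ of diameter at most $6\Delta+2$ such that $\rVor(\Gg,k)$ and $\Vor(\Gg,k)$ have no $\alpha$-equilibrium. Moreover, connected static graphs need factor $\Omega(\log k/\log\log k)$ in both games. The same holds for monotonically growing cliques, with the largest temporal distance in place of the diameter.
\end{theorem}

\begin{proof}
  Link every client~$c$ to every option~$o$ with length $\Delta+\rho(c,o)$, and let $\ell_c\coloneqq\Delta$. All link lengths lie in $[\Delta+1,2\Delta+1]$. Every auxiliary vertex is within distance~$\Delta$ of an end of its link, so the diameter is at most $2\Delta+2(2\Delta+1)=6\Delta+2$.

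  Let $v\in V_c$. A path from~$v$ that visits an option and afterwards a vertex of some set~$V_{c'}$ has length at least $2\Delta+2$. So a path of length at most $2\Delta+1$ from~$v$ to a vertex not owned by~$c$ traverses the link from~$c$ to some option~$o$, and then it stops or ends inside another link of~$o$. Hence, $d(v,o)=\Delta+\rho(c,o)$. For an auxiliary vertex~$p$ that is not owned by~$c$ and lies $t\ge1$ steps from~$o$ on a link of~$o$, we get
  \[
    \min\{d(v,p)-\Delta,\Delta+1\}=\min\{\rho(c,o)+t,\Delta+1\}.
  \]
  We assign to~$p$ the delayed strategy at~$o$ with $\varphi(j)=\min\{j+t,\Delta+1\}$, and we assign idle strategies to the vertices of the sets~$V_c$. Then (R1) holds. So does (R2), since rank $\Delta+1$ means distance at least $2\Delta+1$, and no option is farther away. Now apply Lemma~\ref{lem:real} with (P1) and~(P2).

  For cliques, we proceed as in~\cite{PF24} and add all missing edges from step $6\Delta+3$ on. This changes no temporal distance.
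\end{proof}

\section{Temporal Voronoi Games ($\Vor$)}\label{sec:Vor}

For the classic game, a single construction gives both kinds of lower bounds.

\subsection{Monotonically Shrinking Graphs}

\begin{theorem}\label{thm:v-shrink}
  Let $\Delta\ge2$ and $1\le\alpha<\Delta$. For every large enough~$k$, there is a monotonically shrinking graph~$\Gg$ without edges after step~$\Delta$ such that $\Vor(\Gg,k)$ has no $\alpha$-equilibrium. Moreover, monotonically shrinking graphs need factor $\Omega(\log k)$ in~$\Vor$.
\end{theorem}

\begin{proof}
  Whenever $\rho(c,o)\le\Delta$, link~$c$ to~$o$ with length $\rho(c,o)$. This time, we count the edges of the link from~$o$, and the $t$-th edge is present in the steps $1,\dots,t$. There are no other edges.

  Options have edges only in step~$1$, so no temporal walk passes through an option. Hence, a vertex owned by one client never reaches a vertex owned by another. Likewise, an option~$o$ can reach $v\in V_c$ only through its link to~$c$. Thus, $\td(o,v)=\rho(c,o)$ if $\rho(c,o)\le\Delta$, and $\td(o,v)=\infty$ otherwise. This is a clean realization with $\ell_c\coloneqq0$, so Lemma~\ref{lem:real} applies with (P1) and~(P3).
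\end{proof}

Unlike in the reverse game, these graphs cannot be made split graphs. The next theorem extends the two-player result of Pawlowski and Froese~\cite[Theorem~13]{PF24}.

\begin{theorem}\label{thm:v-split}
  For every monotonically shrinking split graph~$\mathcal S$ and every~$k$, the game $\Vor(\mathcal S,k)$ has a Nash equilibrium.
\end{theorem}

\begin{proof}
  Let $2\le k<n$, and split the first layer into a nonempty clique~$C$ and an independent set~$I$. Suppose that a player at~$p$ has a competitor on~$C$. The competitor reaches all of~$C$ by step~$1$. By step~$2$, she also reaches every vertex of~$I$ that has an edge in some step $t\ge2$, since this edge belongs to~$E_2$. So the player at~$p$ wins no vertex at temporal distance~$2$ or more, and no vertex of $C\setminus\{p\}$. In particular, her payoff is at most~$1$ if $p\in I$.

  If $k\le|C|$, choose $k$ distinct positions in~$C$ that together have as many neighbors in~$I$ as possible. The payoff of a player is $1$ plus the number of vertices of~$I$ that are adjacent to her and to no other player. By the choice of the positions, no move within~$C$ increases it, and a move to~$I$ yields at most~$1$.

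  If $k>|C|$, occupy all of~$C$ and $k-|C|$ distinct vertices of~$I$. Every payoff is at least~$1$, and all free vertices lie in~$I$. So only a player without a competitor on~$C$ could improve. Then $|C|=1$, and she stands on the center of a star, with all other vertices isolated. She already wins all vertices of the star that no competitor occupies, so she cannot improve either.
\end{proof}

\subsection{Temporally Connected Graphs}

The lower bounds do not depend on unreachable vertices.

\begin{corollary}\label{cor:connected}
  Let $\Delta\ge2$ and $1\le\alpha<\Delta$. For each of the two games and every large enough~$k$, there is a temporally connected clique with all temporal distances at most $\Delta+1$ on which $k$ players have no $\alpha$-equilibrium. Moreover, temporally connected cliques need factor $\Omega(\log k)$ in both games.
\end{corollary}

\begin{proof}
  The graphs from Theorems~\ref{thm:r-split}, \ref{thm:r-log}, and~\ref{thm:v-shrink} have no edges after some step~$T$, where $T=\Delta$ for the first claim. Make all later layers complete. This turns every infinite temporal distance into $T+1$ and leaves the finite ones unchanged. So all payoffs stay the same.
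\end{proof}

\section{Computational Complexity}\label{sec:np}

At the threshold of Theorem~\ref{thm:upper}, the existence problem jumps from trivial to hard.

\begin{theorem}\label{thm:np}
  Fix an integer $\Delta\ge2$ and a rational number $1\le\alpha<\Delta$. For each of the two games, the following problem is NP-complete: given a number~$k$ and a monotonically shrinking graph without edges after step~$\Delta$, decide whether $k$ players have an $\alpha$-equilibrium.
\end{theorem}

\begin{proof}
  For $k\ge n$ the answer is yes, and otherwise a profile can be checked in polynomial time. So the problem is in NP.

  Take a fixed graph~$\Hh$ and a number~$k_0$ of players from Theorem~\ref{thm:r-split} or Theorem~\ref{thm:v-shrink}, with $\beta>\alpha$. Let $K$ be the least number of players for which~$\Hh$ has no $\alpha$-equilibrium, so $2\le K\le k_0$. By Lemma~\ref{lem:real},
  \begin{equation}\label{eq:enter}
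    \text{against at most $K$ players in $\Hh$, a further player can win more than $\alpha$ vertices.}
  \end{equation}

  We reduce from 3-SAT, using a variant of the graph that shows the hardness of recognizing well-covered graphs~\cite{CS93,SS92}. Given a formula with $\nu$ variables and at least one clause, let $J$ be the following static graph. It has a triangle $\{x_i,\bar x_i,y_i\}$ for every variable. It also has a clique with one vertex per clause, and every clause is adjacent to its literals. Let $\kappa\coloneqq|V(J)|-\nu-1\ge2$.

  A maximal independent set of~$J$ contains exactly one vertex of each triangle and at most one clause. It can avoid the clauses if and only if the formula is satisfiable. Taking complements, $J$ has an inclusion-minimal vertex cover of size $\kappa+1$ if the formula is satisfiable, and otherwise all inclusion-minimal vertex covers have size~$\kappa$. Also, every dominating set of~$J$ meets every triangle, and so has size at least~$\nu$.

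  Let $k\coloneqq\kappa+K$, $s\coloneqq|V(\Hh)|+|V(J)|$, and $B\coloneqq\Delta s+k$. Define a temporal graph~$\Ff$ that has edges only in step~$1$. In this step, $V(J)$ is a clique, and for every edge of~$J$ there are $B$ new \emph{edge vertices} adjacent to its two endpoints. We output~$k$ and the disjoint union of $\Hh$ and~$\Ff$.

  Call a player \emph{useful} if she is alone on a vertex of~$J$ that has an unoccupied neighbor in~$J$. A player who is not useful wins no edge vertex except possibly her own position, so her payoff is at most~$s$. If she stands in~$\Ff$ and has a competitor on~$V(J)$, then her payoff is at most~$1$.

  Suppose that the formula is satisfiable. Place $\kappa+1$ players on an inclusion-minimal vertex cover of~$J$, and place $K-1$ players in an $\alpha$-equilibrium of~$\Hh$. A player in~$\Hh$ has positive payoff by~\eqref{eq:enter}, and she would get at most~$1$ in~$\Ff$. A player in~$\Ff$ has payoff at least $B+1$. By moving from~$u$ to another vertex~$w$ of~$J$, she wins at most~$w$ and the edge vertices of $\{u,w\}$, since all other edges at~$w$ are covered by competitors. Any other move yields at most $s\le B$. So this is an $\alpha$-equilibrium.

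  Now suppose that the formula is unsatisfiable and that an $\alpha$-equilibrium exists. Assume first that some edge of~$J$ has no occupied endpoint. Then every player could win at least $B-k>\alpha s$ vertices by moving there, so all players are useful. Hence, the unoccupied vertices of~$J$ form a dominating set. This gives $k\le|V(J)|-\nu=\kappa+1$, contradicting $K\ge2$.

  So the occupied vertices of~$J$ form a vertex cover. Thus, at least $\kappa$ players stand on~$V(J)$ and at most $K$ players stand in~$\Hh$. By~\eqref{eq:enter}, every player in~$\Ff$ has payoff greater than~$1$ and is therefore useful. Hence, the vertex cover is inclusion-minimal, and exactly $\kappa$ players stand in~$\Ff$. The other $K$ players form an $\alpha$-equilibrium of~$\Hh$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

When the number of players is unrestricted, the horizon is exactly the factor by which the classic and the reverse temporal Voronoi game can fail to be stable. The two games agree in this worst case, but not on every class, as monotonically shrinking split graphs show.

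Several questions remain open. We have not determined the optimal factor as a function of~$k$. Is $\Omega(\log k)$ tight, and do static graphs behave better than temporal ones? Our counterexamples are very large, because they are built from the digraphs of Theorem~\ref{thm:digraph}, so the dependence on the number of vertices is open as well. It would also be interesting to know whether a constant factor suffices on temporal trees or cycles.
Finally, our lower bounds rely on tied vertices being won by nobody. They do not cover the model of D\"urr and Thang~\cite{DT07}, in which ties are shared, or the strict preferences of Fish, Gonczarowski, and Hart~\cite{FGH24}. We do not know whether a constant factor is possible there.

\begin{thebibliography}{99}

\bibitem{AHLNVW15}
Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu.
Large supports are required for well-supported Nash equilibria.
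In \emph{Proc.\ APPROX/RANDOM}, 2015. arXiv:1504.03602.

\bibitem{BFHLNR21}
N.~Boehmer, V.~Froese, J.~Henkel, Y.~Lasars, R.~Niedermeier, and M.~Renken.
Two influence maximization games on graphs made temporal.
In \emph{Proc.\ IJCAI}, pages 45--51, 2021. arXiv:2105.05987.

\bibitem{CR09}
H.-L.~Chen and T.~Roughgarden.
Network design with weighted players.
\emph{Theory of Computing Systems}, 45(2):302--324, 2009.

\bibitem{CGGPW23}
G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, D.~Po\c{c}as, and C.~Waldmann.
Existence and complexity of approximate equilibria in weighted congestion games.
\emph{Mathematics of Operations Research}, 48(1):583--602, 2023.

\bibitem{CS93}
V.~Chv\'atal and P.~J.~Slater.
A note on well-covered graphs.
\emph{Annals of Discrete Mathematics}, 55:179--181, 1993.

\bibitem{DT07}
C.~D\"urr and N.~K.~Thang.
Nash equilibria in Voronoi games on graphs.
In \emph{Proc.\ ESA}, pages 17--28, 2007.

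\bibitem{FGH24}
S.~Fish, Y.~A.~Gonczarowski, and S.~Hart.
Stable menus of public goods: A matching problem.
arXiv:2402.11370, 2024.

\bibitem{Haight73}
J.~A.~Haight.
Difference covers which have small $k$-sums for any~$k$.
\emph{Mathematika}, 20:109--118, 1973.

\bibitem{MMPS08}
M.~Mavronicolas, B.~Monien, V.~G.~Papadopoulou, and F.~Schoppmann.
Voronoi games on cycle graphs.
In \emph{Proc.\ MFCS}, pages 503--514, 2008.

\bibitem{PF24}
S.~Pawlowski and V.~Froese.
Nash equilibria in reverse temporal Voronoi games.
arXiv:2402.04696, 2024.

\bibitem{SS92}
R.~S.~Sankaranarayana and L.~K.~Stewart.
Complexity results for well-covered graphs.
\emph{Networks}, 22(3):247--262, 1992.

\bibitem{SSXZ20}
X.~Sun, Y.~Sun, Z.~Xia, and J.~Zhang.
The one-round multi-player discrete Voronoi game on grids and trees.
\emph{Theoretical Computer Science}, 838:143--159, 2020.

\end{thebibliography}

\end{document}
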